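# Privacy Across Many Purchases: A Sharp Threshold in Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how differential privacy composes in the targeted advertising game of Cummings, Ligett, Pai and Roth. A consumer with independent values shops at $n$ price-setting sellers. An advertiser sees an $\epsilon$-differentially private report of each purchase, and then makes a decision worth $\delta$ to the consumer. A myopic consumer leaks only $O(\epsilon^2)$ information about any binary attribute, however large $n$ is. For a strategic consumer, we show that this protection fails at a sharp threshold. Normalize the value densities to be at most one. If $\epsilon^2\delta<\sqrt{\pi e/2}$, then every equilibrium leaks $O(\epsilon^2)$, uniformly in $n$. Above this constant, there are equilibria whose leakage does not vanish with $\epsilon$, and approaches a full bit as $\epsilon^2\delta$ grows. We also show that equilibrium prices can cost the consumer order $\epsilon\delta\sqrt n$, an unbounded multiple of what is at stake, and that this order is tight for uniform values.

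## 1 Introduction

An advertiser deciding whether to offer someone a good credit card typically consults a long history of transactions with many merchants. A regulator might require each merchant to add noise to its own record. Since the history can be arbitrarily long, we should ask which protections hold regardless of its length.

Static reasoning offers two. First, if a consumer's purchases are independent and each is reported with $\epsilon$-differential privacy, then the entire history carries only $O(\epsilon^2)$ information about any one binary attribute. This remains true long after the usual composition bounds have become vacuous. Second, if the advertiser's decision is worth $\delta$ to the consumer, it seems that being observed can cost her at most $\delta$.

Cummings et al. (2016) showed that static reasoning about privacy can mislead when purchases, prices and targeting all respond to the privacy level. Their consumer makes one purchase, however, and with one purchase both protections survive. We give her $n$ purchase decisions, at $n$ different sellers, and find the following.

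1. There is a critical value $\kappa^*=\sqrt{\pi e/2}\approx2.07$ of $\epsilon^2\delta$. Below it, leakage is $O(\epsilon^2)$ for every number of sellers, every price vector and every targeting rule (Theorem 1).
2. Above $\kappa^*$, some equilibria leak a constant amount of information, however small $\epsilon$ is (Theorem 2). In a simple monotone example, the type that the advertiser cares about starts to leak at $2\kappa^*$, and can be revealed almost perfectly (Theorem 3).
3. The second protection fails at every $\epsilon>0$. Equilibrium markups can cost the consumer order $\epsilon\delta\sqrt n$, so she would rather be shown the worse ad with certainty (Theorem 4).

The scale $\epsilon^2\delta$ has a simple explanation. Raising every purchase probability by $1/(\epsilon\sqrt n)$ moves the noisy purchase count by one standard deviation. The consumer can do this by buying goods about which she is nearly indifferent, at a total cost of order $1/\epsilon^2$, whatever $n$ is. Once the ad is worth that much, similar consumers may split into distinct groups, and their purchases act as a repetition code for the group they chose. The main work is to show that no targeting rule, however complicated, can cause leakage at lower stakes than a simple two-sided test of the count.

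### 1.1 Related Literature

The closest work is Cummings et al. (2016), whose model is the case $n=1$ of the one studied here. They show by example that information and welfare can be non-monotone in $\epsilon$. Bonatti and Cisternas (2020) and Dilmé (2024) study consumers who face a sequence of sellers with imperfect records of past purchases. There the records are used for price discrimination against a persistent willingness to pay. Sommer et al. (2025) observe that a classifier creates a market for the features it rewards, and study how to learn classifiers given the resulting prices.

The static bound on leakage follows from the tensorization of strong data processing inequalities (Ahlswede and Gács, 1976; Anantharam et al., 2013). It needs independent inputs, which strategic purchases are not. Ghosh and Kleinberg (2017) bound inference from private outputs under weak correlation, and exhibit phase transitions for Ising priors. Their correlations are exogenous, whereas ours are created by incentives. Polyanskiy and Wu (2016) prove data processing inequalities under an input cost. In our setting the cost is measured relative to a private state.

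Our examples converge to a noisy signaling game of a familiar kind (Matthews and Mirman, 1983; Carlsson and Dasgupta, 1997). That stakes affect the informativeness of manipulable data is also well known (Frankel and Kartik, 2019). To our knowledge, what is new is a bound valid for all rules and all $n$, with a threshold that equilibria attain exactly.

Three ideas in the proofs are borrowed. The telescoping argument in Lemma 1 is the one behind the converse of Gel'fand and Pinsker (1980). Lemma 3 describes a distribution by a predictable drift, following Föllmer; see Eldan (2018) for related uses. The $\sqrt n$ in Theorem 4 comes from the classical bound on total influence (Al-Najjar and Smorodinsky, 2000).

## 2 Model and Preliminaries

The players are a consumer, $n$ sellers and an advertiser.

1. In period 1, the sellers simultaneously post prices $p_i$, each maximizing his own revenue. The consumer knows her values $v\in[0,1]^n$, sees the prices, and chooses a bundle $b\in\{0,1\}^n$.
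2. In period 2, the consumer has type $t_1$ with probability $g(v)$ and type $t_2$ otherwise. The advertiser sees only $\hat b$, obtained by flipping each bit of $b$ independently with probability $1-q$. He shows ad A if his posterior on $t_1$ exceeds a threshold $\eta\in(0,1)$ set by his payoffs, and ad B if it is below $\eta$. He may randomize when indifferent. Ad A is worth an extra $\delta>0$ to the consumer.

**Assumption 1.** The values are independent, with joint law $F=\prod_iF_i$ and densities bounded by $\bar f$.

Each report is $\epsilon$-differentially private for $q=e^\epsilon/(1+e^\epsilon)$, where $0<\epsilon<\infty$. We write
$$\rho=2q-1=\tanh(\epsilon/2),\qquad \lambda=\frac{\rho}{\sqrt{q(1-q)}}=2\sinh(\epsilon/2),$$
so that $2\rho\le\epsilon\le\lambda$. The standard normal density and CDF are $\varphi$ and $\Phi$, and
$$\kappa^*=\frac1{2\varphi(1)}=\sqrt{\pi e/2}.$$
Logarithms are natural, and $K$ denotes a universal constant that may change from line to line.

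A *rule* $a(\hat b)\in[0,1]$ gives the probability of showing ad A. With $W(b)=\mathbb E[a(\hat b)\mid b]$, the consumer maximizes
$$(v-p)\cdot b+\delta W(b).$$
The maximizer is almost surely unique. In an *equilibrium*, she does this at every price vector, and the sellers and the advertiser best respond.

**Definition 1.** An *attribute* is a bit $\tau$ generated from $v$, possibly using independent randomness. The *leakage* is $\Lambda=\sup_\tau I(\tau;\hat b)$.

The type is one such attribute. A myopic consumer, who ignores the ad, has $\Lambda\le\rho^2\log2$ for every $n$, by the tensorization results cited above.

## 3 Equilibrium Analysis

This section proves the following.

**Theorem 1.** *Suppose $\bar f\epsilon^2\delta\le(1-\gamma)\kappa^*$ for some $\gamma\in(0,1)$. For every $n$, every price vector and every rule, the consumer's best response satisfies*
$$\Lambda\le K\epsilon^2/\gamma^4 .$$
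*In particular, this holds in every equilibrium.*

We compare the consumer with one who uses fixed cutoffs $\theta\in\mathbb R^n$. Let $b^\theta_i=\mathbf 1\{v_i>\theta_i\}$ and $x_i=1-F_i(\theta_i)$. Let $Q=\prod_iQ_i$ be the law of the signal generated by $b^\theta$ when $v\sim F$. The *distortion* of a bundle is
$$d(v,b)=\sum_id_i,\qquad d_i=(v_i-\theta_i)(b_i^\theta-b_i)\ge0 .$$
We first bound leakage by expected distortion. We then show that, for suitable $\theta$, the expected distortion is bounded independently of $n$ and $\epsilon$.

### 3.1 Period 2

The first lemma allows each purchase to depend on all the values in an arbitrary way.

**Lemma 1.** *Let $(v,b)$ have any joint law, with $v\sim\mu$. For every $\alpha\in[\lambda^2/4,1)$,*
$$\mathrm{KL}(\hat b\,\|\,Q)\le\frac{\lambda^2}{4\alpha}\,\mathrm{KL}(\mu\|F)+\frac{\lambda^2\bar f}{1-\alpha}\,\mathbb E\,d .$$

*Proof.* First take $n=1$, and let $\Delta=\mathbb Eb-x$. For every real $s$,
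$$sb-d\le(v-\theta+s)_+-(v-\theta)_+ .$$
The right side ranges over an interval of length at most $|s|$, and its mean under $F$ is at most $sx+\bar fs^2/2$. Hence
$$s\Delta\le\mathbb Ed+\bar fs^2/2+|s|\,\mathrm{TV}(\mu,F).$$
Optimizing over $s$ and using Pinsker's inequality gives $|\Delta|\le\sqrt{2\bar f\,\mathbb Ed}+\sqrt{\mathrm{KL}(\mu\|F)/2}$. The two signal laws have means in $[1-q,q]$ that differ by $\rho\Delta$, so
$$\mathrm{KL}(\hat b\|Q)\le\frac{\rho^2\Delta^2}{2q(1-q)}=\frac{\lambda^2\Delta^2}2 .$$
The claim follows from $(y+z)^2\le y^2/(1-\alpha)+z^2/\alpha$.

For general $n$, call the two coefficients in the statement $c_1\le1$ and $c_2$. We may assume $\mathrm{KL}(\mu\|F)<\infty$. Define
$$D_i=\mathrm{KL}\big((\hat b_{\le i},v_{>i})\,\big\|\,Q_{\le i}\times F_{>i}\big),\qquad U_i=(\hat b_{<i},v_{>i}).$$
Let $A_i$ be the expected divergence from $F_i$ of the law of $v_i$ given $U_i$. Let $B_i$ be the expected divergence from $Q_i$ of the law of $\hat b_i$ given $U_i$. The chain rule gives $D_i-D_{i-1}=B_i-A_i$, and all terms are finite by induction.

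The noise in coordinate $i$ is independent of $(U_i,v_i,b_i)$. So the case $n=1$, applied conditionally on $U_i$, gives $B_i\le c_1A_i+c_2\mathbb Ed_i$. By convexity, dropping $\hat b_{<i}$ from the conditioning can only decrease $A_i$, and therefore $\sum_iA_i\ge D_0$. It follows that
$$D_n\le D_0-(1-c_1)\sum_iA_i+c_2\,\mathbb Ed\le c_1D_0+c_2\,\mathbb Ed.\qquad\square$$

From now on $v\sim F$, and we write $C=\bar f\,\mathbb Ed$. Taking $\alpha=\lambda^2/4$ gives
$$\mathrm{KL}(\hat b\|Q)\le\frac{4\rho^2}{1-2\rho^2}\,C\qquad\text{if }\rho^2<1/2.\tag{1}$$
Next apply the lemma conditionally on an attribute $\tau$, with $\alpha=1/2$. The average of the left side is at least $I(\tau;\hat b)$, and the average of $\mathrm{KL}(\mu\|F)$ is $I(\tau;v)\le\log2$. Thus
$$\Lambda\le\lambda^2\left(\tfrac12\log2+2C\right)\qquad\text{if }\lambda^2\le2.\tag{2}$$

The constant $\kappa^*$ comes from a bound on how convex a rule can be. For the rest of this section, encode signals in $\{-1,1\}^n$, and extend $a$ and $W$ to multilinear polynomials. Then $W(x)=a(\rho(2x-\mathbf 1))$.

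**Lemma 2.** *Let $r\le1/4$, $\|w\|_\infty\le r$ and $\|u\|_\infty\le2r$. Every rule satisfies*
$$u^{\top}\nabla^2a(w)\,u\le(2\varphi(1)+Kr)\|u\|_2^2+Kr\|u\|_2 .$$

*Proof.* Let $y$ have independent $\pm1$ coordinates with mean $w$, and put $\chi_i=y_i/(1+w_iy_i)$. Then $\partial_i\partial_ja(w)=\mathbb E[a(y)\chi_i\chi_j]$ for $i\ne j$, and $\partial_i^2a=0$. The sum $T=\sum_iu_i\chi_i$ has mean zero and variance $\sigma^2=\sum_iu_i^2/(1-w_i^2)$. Since $\chi_i^2\ge(1+r)^{-2}$ and $0\le a\le1$,
$$u^{\top}\nabla^2a(w)u=\mathbb E\Big[a(y)\Big(T^2-\sum_iu_i^2\chi_i^2\Big)\Big]\le\mathbb E(T^2-\sigma^2)_++Kr\|u\|_2^2 .$$
Because $\mathbb ET^2=\sigma^2$, the last expectation equals $\sigma^2\,\mathbb E(1-T^2/\sigma^2)_+$.

The summands of $T$ are bounded by $3r$. By the Berry–Esseen theorem, the CDF of $T/\sigma$ is within $Kr/\sigma$ of $\Phi$. The function $(1-z^2)_+$ has total variation $2$ and Gaussian mean $2\varphi(1)$. So the expectation is at most $2\varphi(1)\sigma^2+Kr\sigma$. Finally, $\sigma^2\le\|u\|_2^2/(1-r^2)$. $\square$

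### 3.2 Period 1

We now bound what the consumer can gain from a rule beyond its linear part. Applying Lemma 2 to $b-b^\theta$ would not work, because the number of altered purchases can grow with $n$ at fixed distortion. Instead we add the noise in two stages, and expand along the drift of the intermediate signal.

**Lemma 3.** *Let $r\le1/4$ and $\rho\le r^2/2$. For every rule and every consumer strategy,*
$$\mathbb EW(b)-W(x)-\nabla W(x)\cdot(\mathbb Eb-x)\le\epsilon^2\Big[(2\varphi(1)+Kr)\,C+\frac Kr\sqrt C\Big].$$

*Proof.* Given $b$, let $X\in\{-1,1\}^n$ have independent coordinates with means $r(2b_i-1)$. With $h=\rho/r\le r/2$, multilinearity gives $\mathbb EW(b)=\mathbb Ea(hX)$. Define
$$m_i=\mathbb E[X_i\mid X_{<i}]\in[-r,r],\qquad \bar m=r(2x-\mathbf 1),\qquad u=m-\bar m .$$
Apply (1) to $X$, with $r$ in place of $\rho$. By the chain rule and Pinsker's inequality, its left side is at least $\frac12\mathbb E\|u\|_2^2$. Hence
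$$\mathbb E\|u\|_2^2\le\frac{8r^2}{1-2r^2}\,C.\tag{3}$$

Let $\sigma_1,\dots,\sigma_n$ be uniform signs, independent of each other and of everything else, and set
$$\xi_i=X_i-m_i+\sigma_im_i .$$
Given $(X_{<i},\sigma_{<i})$, the variable $\xi_i$ has mean $0$ and variance exactly $1$. Conditioning successively, starting from the largest index, shows that the monomials $\xi^S=\prod_{i\in S}\xi_i$ are orthonormal.

Put $\bar w=h\bar m$ and $w=\bar w+h\xi$. Orthonormality gives $\mathbb Ea(w)=a(\bar w)=W(x)$. The point $w+hu$ has coordinates $h(X_i+\sigma_im_i)$, so averaging over the signs gives $\mathbb Ea(w+hu)=\mathbb EW(b)$. Both $w$ and $w+hu$ lie in $[-r,r]^n$. By Taylor's theorem and Lemma 2,
$$\mathbb EW(b)-W(x)\le h\,\mathbb E[\nabla a(w)\cdot u]+\frac{h^2}2\,\mathbb E\Big[(2\varphi(1)+Kr)\|u\|_2^2+Kr\|u\|_2\Big].\tag{4}$$

It remains to replace $\nabla a(w)$ by $\nabla a(\bar w)$. Write $a(\bar w+z)=\sum_Sc_Sz^S$. Parseval's identity for independent signs with mean $\bar w$ gives $\sum_Sc_S^2(1-\rho^2)^{|S|}\le1$. Therefore
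$$\mathbb E\|\nabla a(w)-\nabla a(\bar w)\|_2^2=\sum_{|S|\ge2}|S|\,h^{2(|S|-1)}c_S^2\le4h^2 .$$
Also $\mathbb Eu=2r(\mathbb Eb-x)$, so $h\nabla a(\bar w)\cdot\mathbb Eu=\nabla W(x)\cdot(\mathbb Eb-x)$. By Cauchy–Schwarz, the first term on the right of (4) exceeds this quantity by at most $2h^2(\mathbb E\|u\|_2^2)^{1/2}$. Now substitute (3) and use $4h^2r^2=4\rho^2\le\epsilon^2$. $\square$

*Proof of Theorem 1.* By Brouwer's theorem, there is $x\in[0,1]^n$ with $x_i=1-F_i(p_i-\delta\,\partial_iW(x))$ for all $i$. Take $\theta=p-\delta\nabla W(x)$. The consumer weakly prefers her bundle $b$ to $b^\theta$, which rearranges to
$$d(v,b)\le\delta\big[W(b)-W(b^\theta)-\nabla W(x)\cdot(b-b^\theta)\big].$$
The coordinates of $b^\theta$ are independent with mean $x$, so $\mathbb EW(b^\theta)=W(x)$.

Let $r$ be a sufficiently small universal multiple of $\gamma$. If $\rho\le r^2/2$, then taking expectations and applying Lemma 3 gives
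$$C\le(1-\gamma)\kappa^*\Big[(2\varphi(1)+Kr)C+\frac Kr\sqrt C\Big]\le\Big(1-\frac\gamma2\Big)C+\frac K\gamma\sqrt C .$$
Hence $C\le K/\gamma^4$, and (2) gives the result. If $\rho>r^2/2$, then $\epsilon>r^2$, and the result follows from $\Lambda\le\log2$.

If sellers randomize, their prices are independent of $\tau$. Then $I(\tau;\hat b)\le I(\tau;\hat b\mid p)$, and the same bound applies. $\square$

Every $\epsilon$-differentially private report of one bit is a post-processing of randomized response (Kairouz et al., 2015). Theorem 1 therefore holds whichever such mechanisms the sellers independently use.

## 4 Illustrations via Two Examples

We now show that $\kappa^*$ cannot be improved. Let the values be uniform on $[0,1]$, so that $\bar f=1$. Other values of $\bar f$ follow by rescaling money. Let $N$ be the number of values above $1/2$.

- In the *majority example*, the type is $t_1$ exactly when $N>n/2$. Here $g$ is non-decreasing, as in Cummings et al. (2016).
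- In the *extremes example*, the type is $t_1$ exactly when $|N-n/2|>\sqrt n/2$.

Call a profile *symmetric* if all sellers charge one price $p$ and the rule depends only on the count $|\hat b|=\sum_i\hat b_i$. In the extremes example, we also require that $p=1/2$ and that the rule treat counts $j$ and $n-j$ alike. Fix $\epsilon$ and $\delta$, put $\kappa=\lambda^2\delta$, and rescale:
$$Z_n=\frac{\lambda(N-n/2)}{\sqrt n},\quad z_n=\frac{\lambda(|b|-n/2)}{\sqrt n},\quad Y_n=\frac{|\hat b|-n/2}{\sqrt{nq(1-q)}},\quad P_n=\lambda\sqrt n\,(p-\tfrac12).$$

**The limit game.** The consumer draws $Z\sim\mathcal N(0,\lambda^2/4)$. Her type is $t_1$ when $Z>0$ in the majority example, and when $|Z|>\lambda/2$ in the extremes example. She chooses $z$, and the advertiser sees $Y\sim\mathcal N(z,1)$. Given a rule $a:\mathbb R\to[0,1]$, let $G=a*\varphi$. The *outcome* of the rule is defined by
$$z(Z)\in\arg\max_z\Big\{\kappa G(z)-\tfrac12(z-Z+P)^2\Big\},\qquad P=\mathbb Ez.\tag{5}$$

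The objective has strictly increasing differences in $(z,Z)$. So its maximizer is non-decreasing in $Z$, and is unique for all but countably many $Z$. Consequently $\mathbb Ez$ is continuous and non-increasing in $P$, and (5) determines $P$ uniquely. The first-order condition
$$z-Z+P=\kappa G'(z)\tag{6}$$
shows that $z(Z)$ is strictly increasing. For an even rule, $P=0$ and $z(Z)$ is odd.

In the majority example, the posterior odds of $t_1$ at $Y=y$ are
$$\frac{\mathbb E[e^{y(z-\bar z)-z^2/2};\,Z>0]}{\mathbb E[e^{y(z-\bar z)-z^2/2};\,Z<0]},\qquad\bar z=z(0).$$
The numerator strictly increases in $y$ and the denominator strictly decreases. In the extremes example, the same argument with $\cosh(yz)/\cosh(y\bar z)$ in place of $e^{y(z-\bar z)}$, and $\bar z=z(\lambda/2)$, shows that the posterior strictly increases in $|y|$.

The advertiser's best responses are therefore *threshold rules*, namely $\mathbf 1\{y>c\}$ in the majority example and $\mathbf 1\{|y|>c\}$ in the extremes example. Call $c$ *interior* if the rule is not almost everywhere constant. For such $c$, let $\psi(c)$ be the posterior at $Y=c$ in the outcome of threshold $c$.

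The next lemma, proved in the Appendix, connects this limit to exact equilibria of the finite games.

**Lemma 4.** *The following hold in both examples.*

*(a) Every sequence of symmetric equilibria with $n\to\infty$ has a subsequence along which $P_n$ and the law of $(Z_n,Y_n)$ converge to the outcome of a threshold rule. That rule is a best response to its outcome, and $I(\mathrm{type};\hat b)\to I(\mathrm{type};Y)$.*

*(b) For every interior $c$, there are $\eta_n\to\psi(c)$ such that, for large $n$, the games with thresholds $\eta_n$ have symmetric equilibria converging to the outcome of $c$.*

*(c) Suppose $c^-<c^+$ are interior and $\psi(c^-)<\eta<\psi(c^+)$. For large $n$, the games with threshold $\eta$ have symmetric equilibria all of whose limits satisfy $c\in[c^-,c^+]$ and $\psi(c)=\eta$.*

**Theorem 2.** *For each $\kappa_0>\kappa^*$ there is $\ell(\kappa_0)>0$ with the following property. Whenever $\epsilon^2\delta\ge\kappa_0$, the extremes example has, for suitable $\eta_n$ converging to a point of $(0,1)$, equilibria with*
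$$\liminf_{n\to\infty}\Lambda\ge\ell(\kappa_0).$$
*Moreover, $\ell(\kappa_0)\to\log2$ as $\kappa_0\to\infty$.*

*Proof.* Apply Lemma 4(b) with $c=1$. The function $G(z)=\Phi(z-1)+\Phi(-z-1)$ is even and strictly increasing in $|z|$, with $G''(0)=2\varphi(1)$. So $H(z)=\kappa_0G(z)-z^2/2$ has $H''(0)>0$, and its largest maximizer $z_0$ is positive. Strict monotonicity of $G$ also gives $z_0\to\infty$ as $\kappa_0\to\infty$.

A consumer with $Z>0$ maximizes $H(z)+(\kappa-\kappa_0)G(z)+Zz$, where $\kappa\ge\epsilon^2\delta\ge\kappa_0$. By symmetry she chooses $z\ge0$. The sum of the last two terms is strictly increasing there, so she chooses $z\ge z_0$. Likewise, a consumer with $Z<0$ chooses $z\le-z_0$.

Thus the sign of $Y$ equals the sign of $Z$ with probability at least $\Phi(z_0)$. Apply Fano's inequality to the attribute $\mathbf 1\{N>n/2\}$. This gives the claim with $\ell=\log2-h_2(\Phi(z_0))$, where $h_2$ is the binary entropy. $\square$

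**Takeaway.** Let $\epsilon\to0$ with $\epsilon^2\delta$ fixed. The worst equilibrium leakage, over all games with $\bar f=1$ and all $n$, tends to zero if $\epsilon^2\delta<\kappa^*$. It stays bounded away from zero if $\epsilon^2\delta>\kappa^*$.

In Theorem 2, $g$ is not monotone, $\eta$ is chosen to suit the rule, and the leaked attribute is not the type. The majority example has none of these features.

**Theorem 3.** *In the majority example, fix $\kappa$ and let $\delta=\kappa/\lambda^2$, so that $\epsilon^2\delta\to\kappa$ as $\epsilon\to0$.*

*(i) If $\kappa<2\kappa^*=\sqrt{2\pi e}$, every sequence of symmetric equilibria satisfies*
$$\limsup_{n\to\infty}I(\mathrm{type};\hat b)\le\frac{\lambda^2}{8(1-\kappa\varphi(1))^2}.$$

*(ii) If $\kappa>2\kappa^*$, there are $\bar\eta>1/2$ and $J>0$, depending only on $\kappa$, with the following property. For each $\eta\in(1/2,\bar\eta)$, all small $\epsilon$ and all large $n$, there is an equilibrium in which the type can be guessed from $\hat b$ with probability at least*
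$$\tfrac12+\big(2-\tfrac1\eta\big)\big(\Phi(J/2)-\tfrac12\big)-o(1).$$
*The error vanishes as $n\to\infty$ and then $\epsilon\to0$. As $\kappa\to\infty$, we have $\bar\eta\to1$ and $J\to\infty$, so this probability can be arbitrarily close to one.*

*Proof.* For a finite threshold $c$, put $w=z-c$ and $u=Z-P-c$. The consumer maximizes $H(w)+uw$, where now
$$H(w)=\kappa\Phi(w)-w^2/2,\qquad H''(w)=-\kappa w\varphi(w)-1 .$$

(i) Here $H''\le-(1-\kappa\varphi(1))$, so $z$ is $(1-\kappa\varphi(1))^{-1}$-Lipschitz in $Z$. This also holds for constant rules. Apply the Gaussian channel bound $I(\mathrm{type};Y)\le\frac12\mathrm{Var}(z)$ and Lemma 4(a).

(ii) Now $H''>0$ exactly on an open interval containing $-1$, and $H$ is strictly concave on each side of it. No maximizer lies in this interval, and maximizers move monotonically from $-\infty$ to $\infty$ as $u$ increases. So there is exactly one value $u^*$ with two maximizers $w_0<-1<w_1$, and every other $u$ has one.

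Put $m_j=\kappa\varphi(w_j)=w_j-u^*$, and define
$$J=w_1-w_0=m_1-m_0>0,\qquad\bar\eta=\frac{m_1}{m_0+m_1}.$$
The length of the interval tends to infinity with $\kappa$, so $J\to\infty$. From $H''(w_0)\le0$ we get $m_0\le1/|w_0|<1$, so $\bar\eta\to1$.

For $\beta\in[1/2,1]$, let $m_\beta=\beta m_1+(1-\beta)m_0$ and $c(\beta)=-u^*-m_\beta/2$. We claim that if $\epsilon\to0$ and $c\to c(\beta)$, then $w$ converges in law to $w_1$ with probability $\beta$ and $w_0$ otherwise.

By (5) and (6), $P$ is bounded. Take a subsequence along which $-P-c\to u_0$ and $\mathbb Ew\to\bar w$. Since $Z\to0$, the point $\bar w$ lies in the convex hull of the maximizers at $u_0$. The price condition $P=c+\mathbb Ew$ gives $u_0+\bar w=-2c(\beta)$. By monotonicity, at most one pair $(u_0,\bar w)$ has these two properties. The pair $(u^*,\beta w_1+(1-\beta)w_0)$ has them, which proves the claim.

Since $w$ increases in $Z$ and $\beta\ge1/2$, all consumers of type $t_1$ choose $w_1$ in the limit. Therefore
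$$\psi(c)\to\frac{\frac12\varphi(w_1)}{\beta\varphi(w_1)+(1-\beta)\varphi(w_0)}=\frac{m_1}{2m_\beta}.$$
This equals $1/2$ at $\beta=1$ and $\bar\eta$ at $\beta=1/2$. So for small $\epsilon$, Lemma 4(c) applies with $c^-=c(1)$ and $c^+=c(1/2)$.

As $\epsilon\to0$, every limit point of the resulting thresholds is some $c(\beta)$ with $\eta=m_1/(2m_\beta)\le1/(2\beta)$. Guess $t_1$ when $Y-c>(w_0+w_1)/2$. In the limit, this succeeds with probability $\frac12+2(1-\beta)(\Phi(J/2)-\frac12)$, and $2(1-\beta)\ge2-1/\eta$. $\square$

**Takeaway.** For small $\epsilon$, a myopic consumer's type can hardly be guessed better than by a coin flip. Under the same noise, a strategic consumer may reveal it almost perfectly.

## 5 Prices and Welfare

We continue with uniform values. A consumer who pays the monopoly price $1/2$ everywhere and always sees the worse ad has expected utility $n/8$. Define her *loss* $L$ to be $n/8$ minus her expected equilibrium utility, including the value of the ad. Under full privacy, $L\le0$. The welfare comparison of Cummings et al. (2016) gives $L\le0$ in their one-seller equilibria as well. The following is proved in the Appendix.

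**Theorem 4.**

*(i) For every $n$, $g$ and $\eta$, every equilibrium with deterministic prices has $L\le K\lambda\delta\sqrt n$.*

*(ii) In the majority example, for all $\epsilon$, $\delta$ and $\eta$, symmetric equilibria exist for large $n$. Every sequence of them has $\liminf L/\sqrt n>0$.*

*(iii) If also $\eta=1/2$ and $\lambda^2\delta\le1$, then every limit point of $L/\sqrt n$ equals*
$$(1+O(\lambda^2))\,\frac{\lambda\delta}{4\sqrt{2\pi}},$$
*with a universal implied constant.*

**Takeaway.** Each purchase changes the chance of the better ad by order $\epsilon/\sqrt n$, and each seller charges for that influence. Together, the sellers charge for the same ad many times over. For small $\epsilon$ and $\epsilon^2\delta$, the worst-case loss has exact order $\epsilon\delta\sqrt n$ as $n\to\infty$, although Theorem 1 says that the advertiser learns almost nothing about the type.

## 6 Concluding Remarks

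For a regulator who sets a privacy level per transaction, these results give a rule that does not depend on the number of transactions: keep $\epsilon$ a fixed fraction below $\sqrt{\kappa^*/(\bar f\delta)}$. Above that level, each report is still differentially private, but consumers may have an incentive to encode their attributes across reports. The rule limits leakage only, and does not prevent the markups of Section 5.

Independence of values is essential, since with correlated values even myopic purchases can reveal a common factor. Our lower bounds also take $n$ large for given $\epsilon$ and $\delta$. Finally, we determine the exact threshold for leakage of an arbitrary attribute. For leakage of the type alone, over all games and equilibria, Theorems 1 and 3 place the threshold between $\kappa^*$ and $2\kappa^*$, and we do not determine its value.

## Appendix

Both proofs use the following description of demand. Let $V_i(j)$ be the maximum of $\sum_{k\ne i}(v_k-p_k)b_k+\delta W(b)$ over bundles with $b_i=j$, and put $s_i=V_i(1)-V_i(0)$. Almost surely, the consumer buys good $i$ exactly when $v_i+s_i>p_i$. The variable $s_i$ depends on neither $v_i$ nor $p_i$.

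### Proof of Lemma 4

**Step 1: Sellers.** In a symmetric profile, $W$ depends only on $k=|b|$. The count of any $n-1$ reports is a sum of independent bits of variance $q(1-q)$. Its law is unimodal with largest atom $O(n^{-1/2})$, so shifting it by one changes it by $O(n^{-1/2})$ in total variation. Hence
$$|s_i|\le\delta\max_k|W(k+1)-W(k)|\le R/\sqrt n,$$
where $R$ depends only on $\epsilon$ and $\delta$.

For large $n$, seller $i$ has demand $1-p_i+\mathbb Es_i$ at prices in $[0.1,0.9]$, and every other price earns less than $0.2$. His unique best response is therefore $(1+\mathbb Es_i)/2$. A common price $p$ is a best response exactly when $p=\mathbb E|b|/n$, that is, when $P_n=\mathbb Ez_n$. In the extremes example, $p=1/2$ satisfies this by the symmetry $(v,b)\mapsto(\mathbf 1-v,\mathbf 1-b)$.

It follows that $P_n$ is bounded. Also, $\big||b|-N\big|$ is at most the number of values within $2R/\sqrt n$ of $1/2$. So $z_n$ is bounded in $L^2$.

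**Step 2: The consumer.** View the rule $a_n$ as a step function, constant on cells centered at the possible values of $Y_n$ and zero outside them. Pass to a subsequence along which $P_n\to P$, $\eta_n\to\eta'$, and $a_n\to a$ weak-\* in $L^\infty$.

Let $\tilde Y_n$ be uniform on the cell of $Y_n$. By the local limit theorem for sums of independent bits, the law of $\tilde Y_n$ given $z_n$ is within $o(1)$ of $\mathcal N(z_n,1)$ in total variation, uniformly in $z_n$. Thus $W=G(z_n)+o(1)$, uniformly for $z_n$ in bounded sets.

A consumer who buys $k$ goods buys her $k$ favorites. By the law of large numbers and monotonicity, her $j$-th highest value is
$$\tfrac12+(N-j)/n+o_{\mathbb P}(n^{-1/2}),$$
uniformly for $j$ within any fixed multiple of $\sqrt n$ of $N$. Sum these values between $N$ and $k$. Up to a term not depending on her choice, $\lambda^2$ times her utility is
$$\kappa G(z)-\tfrac12(z-Z_n)^2-P(z-Z_n)+o_{\mathbb P}(1),$$
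uniformly over feasible $z$ in bounded sets.

The pair $(Z_n,z_n)$ is tight, and the limiting objective almost surely has a unique maximizer. So $(Z_n,z_n)\to(Z,z(Z))$ in law. The $L^2$ bound gives $P=\mathbb Ez$. By the total variation estimate and Scheffé's lemma, the law of $(\mathrm{type},\tilde Y_n)$ converges in total variation to that of $(\mathrm{type},Y)$.

**Step 3: The advertiser.** By exchangeability, the count is sufficient for the type. Since the type is binary, total variation convergence gives convergence of the mutual information.

Let $\pi_{j,n}$ be the joint density of type $t_j$ and $\tilde Y_n$. The rule $a_n$ maximizes $\int a\,[(1-\eta_n)\pi_{1,n}-\eta_n\pi_{2,n}]$, and the bracket converges in $L^1$. So the limit $a$ maximizes the limiting integral. By strict monotonicity of the limiting posterior, $a$ is a threshold rule, and $\psi(c)=\eta'$ if its threshold $c$ is interior. This proves (a).

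**Step 4: Existence.** We treat (b) and (c) together. For (b), set $c^-=c^+=c$ and take any $\eta\in(0,1)$. Let $M(a)=\int a\varphi$. Let $\overline M$ and $\underline M$ be its values at the threshold rules $c^-$ and $c^+$, so that $0<\underline M\le\overline M<1$.

Consider triples $(a,p,e)$, where $(a,p)$ is symmetric, $|p-1/2|\le R/\sqrt n$ and $e\in[0,1]$. Let the consumer best respond to $(a,p)$. Map the triple to the set of all $(a',p',e')$ such that:

- $a'$ is a symmetric best response for an advertiser with threshold $e$;
- $p'=(1+\mathbb Es_1)/2$;
- $e'\in[0,1]$ maximizes $\min\{(e'-\eta)(M(a)-\overline M),\ (e'-\eta)(M(a)-\underline M)\}$.

The consumer's choice is almost surely unique, so the joint law of type and signal is continuous in $(a,p)$. The correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. By Step 1, this is an equilibrium of the game with threshold $e$.

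If $M(a)>\overline M$, then $e=1$. Every posterior lies in $(0,1)$, so $a=0$, a contradiction. If $M(a)<\underline M$, then $e=0$ and $a=1$ at every count, which is again a contradiction for large $n$. So $M(a)\in[\underline M,\overline M]$. By Steps 2 and 3, every limit is a threshold $c\in[c^-,c^+]$ with $\psi(c)=\lim e$. This proves (b).

For (c), note that $e>\eta$ forces $M(a)=\overline M$. If this happened for infinitely many $n$, some limit would have $c=c^-$ and $\psi(c^-)\ge\eta$, contrary to assumption. The case $e<\eta$ is excluded in the same way. Hence $e=\eta$ for all large $n$. $\square$

### Proof of Theorem 4

**(i)** Let $\Gamma_i=\delta\,\partial_iW(b)$ at the chosen bundle, and put $e_i=\mathbb E|\Gamma_i|$. Given $b$, we have $\partial_iW(b)=\lambda\,\mathbb E[a(\hat b)\zeta_i\mid b]$, where $\zeta_i$ is $\hat b_i$ standardized. Bessel's inequality gives $\sum_i\Gamma_i^2\le\lambda^2\delta^2/4$, and so
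$$\sum_ie_i\le\lambda\delta\sqrt n/2.\tag{7}$$
Comparing $b$ with the bundle that differs only in good $i$ shows that $s_i\le\Gamma_i$ when she buys it, and $s_i\ge\Gamma_i$ when she does not.

Fix a seller with $p>1/2$, and drop the index $i$. Write $s_+$ and $s_-$ for the positive and negative parts of $s$. When $s<0$, the consumer declines with conditional probability at least $1/2$. Hence $\mathbb Es_-\le2e$.

Suppose $p\le3/4$. When $s>0$, she buys with conditional probability at least $1/4$, so $\mathbb Es_+\le4e$. Demand is at most $1-p+\mathbb E|s|$. Since a small price cut is unprofitable, demand is at least $p\Pr(|s|<1/4)\ge p-3\mathbb E|s|$. Thus $p-1/2\le2\mathbb E|s|\le12e$.

Suppose $p>3/4$. A sale requires $v>0.9p$ or $s>0.1p$, so revenue is at most $p(1-0.9p)_++10e\le0.244+10e$. Charging $1/2$ earns at least $1/4-e$. Thus $e>1/2000$.

In both cases $\min\{p,1\}-1/2\le1000e$. By buying myopically, the consumer secures
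$$\sum_i\tfrac12(1-p_i)_+^2\ge n/8-500\sum_ie_i .$$
Now apply (7).

**(ii)** For any rule in the limit game, $|G'|\le\varphi(0)$. So (5) and (6) give $P=\frac\kappa2\mathbb EG'(z)$ and $|z-Z|\le\kappa$. Every consumer of type $t_2$ therefore has $z\le\kappa$. Consumers with $Z\in[2\kappa+1,2\kappa+2]$ have type $t_1$ and $z\in[\kappa+1,3\kappa+2]$. It follows that the posterior tends to $1$ as $y\to\infty$, uniformly over rules. Similarly, it tends to $0$ as $y\to-\infty$.

Hence Lemma 4(c) gives existence for every $\eta$. By Lemma 4(a), every limit of symmetric equilibria has a finite threshold $c$.

The consumer's utility lies between $n(1-p)^2/2$ and $n(1-p)^2/2+\delta$. Along a convergent subsequence, with $w=z-c$, we obtain
$$\frac L{\sqrt n}\to\frac P{2\lambda}=\frac{\lambda\delta}4\,\mathbb E\varphi(w)>0.\tag{8}$$

**(iii)** Write $w=\bar w+\Delta$, where $\bar w$ is the choice at $Z=0$. Since $\kappa\varphi(1)<1/4$, equation (6) gives $\frac45\le\Delta/Z\le\frac43$. The condition $\psi(c)=1/2$ says that $e^{-\bar w\Delta-\Delta^2/2}$ has the same conditional mean on $\{Z>0\}$ and on $\{Z<0\}$.

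On one of these events $\bar w\Delta\ge0$, so the common mean is at most $1$. On the other, the variable is at least $1+|\bar w||\Delta|-\Delta^2/2$. Taking conditional means on the latter event gives
$$|\bar w|\le\frac{\mathbb E\Delta^2}{2\,\mathbb E|\Delta|}=O(\lambda).$$
Thus $\mathbb Ew^2=O(\lambda^2)$ and $\mathbb E\varphi(w)=(1+O(\lambda^2))/\sqrt{2\pi}$. Substituting in (8) completes the proof. $\square$
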